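# Tight Trajectory Bounds in Gradient Mapping for the Difference-of-Convex Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known tight rates in gradient mapping for the difference-of-convex algorithm (DCA) control the shortest step of a run. We bound the objective decrease by an explicit function of *all* step lengths. Suppose the subtracted function is weakly convex and the curvatures do not force a strongly convex objective. Then the worst case of $N+1$ iterations is a direct sum of $N+1$ explicit one-dimensional problems, for every symmetric, concave, nondecreasing criterion of the squared steps. This gives exact rates for path length, power means, tail averages and the last iterate. We also find the exact maximal number of long steps in a run of any length. For two convex functions, we determine the least decrease compatible with each sequence of step lengths, in any norm. The weakly convex bound also allows nondecreasing curvature shifts, and so gives exact rates for proximal gradient descent (PGD) with nondecreasing long stepsizes.

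## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}F(x):=f_1(x)-f_2(x),\qquad f_i\in\mathcal F_{\mu_i,L_i}.$$
Here $f\in\mathcal F_{\mu,L}$ means that $f$ is proper and lower semicontinuous, $f-\frac\mu2\|\cdot\|^2$ is convex and, if $L<\infty$, so is $\frac L2\|\cdot\|^2-f$. Algorithm 1 is DCA [6,8], with the option of subtracting $\frac{\lambda_k}2\|\cdot\|^2$ from both functions at iteration $k$, as proposed in [10,11]. We call the case $\lambda_k\equiv0$ *plain* DCA.

> **Algorithm 1 (DCA with curvature shifts).** Given $x^0\in\operatorname{dom}f_1$, for $k=0,\dots,N$:
> 1. choose $g_2^k\in\partial f_2(x^k)$;
> 2. choose $x^{k+1}\in\operatorname{argmin}_x\{f_1(x)-\langle g_2^k,x\rangle-\frac{\lambda_k}2\|x-x^k\|^2\}$.

For plain DCA with $\mu_1\ge0$ and $\mu_1+\mu_2>0$, Rotaru, Patrinos and Glineur [11, Theorem 1] prove
$$\tfrac12\min_{0\le k\le N}\|x^k-x^{k+1}\|^2\le\frac{F(x^0)-F(x^{N+1})}{\mu_1+\mu_2+p_iN},\tag{1}$$
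where $p_1,\dots,p_6$ correspond to six curvature regimes. The first two go back to [1]. Using performance estimation [3,12], the authors of [11] find numerically that $p_1,p_2,p_3$ are tight for all $N$. They prove sharper rates in regime $p_4$ and part of $p_5$, and conjecture the remaining ones.

Their conjecture is modelled on the exact rates for gradient descent (GD) with constant stepsize in [9]; see also [5]. From [9] we borrow the use of inequalities between iterates at distance two. Piecewise quadratic worst cases go back to [3,12]. Certain optimized GD schedules are transferred to convex composite problems in [2], and the order of complexity of DCA is studied in [4].

*Contributions.* Theorems 1 and 2 replace (1) by sharp inequalities on the whole trajectory. The main tool is a multi-step descent inequality (Lemma 2). Theorem 3 deduces the exact worst case for a class of criteria at once. Theorem 4 gives the sharp form of (1) for the minimum over *any* set of iterations, and also for the gap to the infimum. Its special case of consecutive iterations is the nonconvex part of [11, Conjecture 1]. Section 4 gives exact rates for time-varying splittings, a direction suggested in [11]. To our knowledge, Theorems 1 and 3 are new even for GD. We do not improve [11] when $\mu_2<0$ and either $L_2<\mu_1$ or $L_2=\infty$.

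*Theoretical setup and running assumptions.* We assume that $f_2$ is real-valued and that the iterates exist. Write
$$\Delta x^k:=x^k-x^{k+1},\qquad\Delta:=F(x^0)-F(x^{N+1}),\qquad F_{lo}:=\inf F\ge-\infty .$$
The iterations enter only through the relation $g_1^{k+1}:=g_2^k-\lambda_k\Delta x^k\in\partial f_1(x^{k+1})$. We work in one of two settings.

**Assumption 1 (weakly convex splitting).** The norm is Euclidean, $\mu_2<\mu_1\le L_2<\infty$, $\mu_1<L_1\le\infty$, and $\mu_2<\lambda_0\le\dots\le\lambda_N<\frac{\mu_1+\mu_2}2$.

For plain DCA the last condition reads $-\mu_1<\mu_2<0$.

**Assumption 2 (convex splitting).** The norm is arbitrary, $\lambda_k\equiv0$ and $0\le\mu_i<L_i\le\infty$. Here $f\in\mathcal F_{\mu,L}$ means that $f$ is proper, closed and convex, and that for all $x,y$ and $g_x\in\partial f(x)$,
$$\tfrac\mu2\|y-x\|^2\le D_f(y,x):=f(y)-f(x)-\langle g_x,y-x\rangle\le\tfrac L2\|y-x\|^2 .$$

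For the Euclidean norm this is the usual class. Upper bounds involving an infinite $L_i$ are void, and fractions with an infinite denominator are zero.

Under Assumption 1, put $L:=\mu_1-\mu_2>0$, $\ell:=L_2-\mu_1\ge0$ and
$$\gamma_k:=\frac1{\mu_1-\lambda_k}\in\Big(\frac1L,\frac2L\Big),\qquad a_k:=\gamma_kL-1\in(0,1),\qquad b_k:=1+\gamma_k\ell\ge1,$$
$$\tau_k:=\gamma_k(1-a_k),\qquad\bar\tau_k:=\gamma_k(1+b_k).$$
The gradient mapping is $G^k:=\Delta x^k/\gamma_k$. The *profile* of a run is $q=(q_0,\dots,q_N)$, where $q_k:=\|G^k\|^2$.

## 2 Trajectory bounds

Under Assumption 1, call $q\in\mathbb R_+^{N+1}$ *admissible* if $q_{k+1}\le b_k^2q_k$ for all $k<N$. Define
$$Z_N:=0,\qquad Z_k:=\max\Big\{\frac{Z_{k+1}}{b_k^2},\ \frac{q_{k+1}-a_k^2q_k}{b_k^2-a_k^2}\Big\},\qquad\Phi(q):=\sum_{k=0}^N\big[\bar\tau_kZ_k+\tau_k(q_k-Z_k)\big].\tag{2}$$
Backward induction gives $0\le Z_k\le q_k$ for admissible $q$.

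For $j=0,\dots,N$, the *model profile* $q^{(j)}$ and its cost $c_j$ are
$$q_0^{(j)}=1,\qquad q^{(j)}_{k+1}=\begin{cases}b_k^2q_k^{(j)},&k<j,\\ a_k^2q_k^{(j)},&k\ge j,\end{cases}\qquad c_j:=\sum_{k<j}\bar\tau_kq_k^{(j)}+\sum_{k\ge j}\tau_kq_k^{(j)}.$$
Let $\mathcal C$ be the convex cone generated by these $N+1$ profiles.

**Theorem 1.** *Under Assumption 1, the profile $q$ of every run is admissible, and*
$$2\Delta\ge\Phi(q),\qquad 2\big(F(x^0)-F_{lo}\big)\ge\Phi(q)+\frac{a_N^2}{L}\,q_N.\tag{3}$$
*Every $q=\sum_jt_jq^{(j)}$ with $t\ge0$ satisfies $\Phi(q)=\sum_jt_jc_j$. It is the profile of a run in dimension at most $N+1$ for which both inequalities are equalities.*

**Theorem 2.** *Under Assumption 2, the step lengths $r_k:=\|\Delta x^k\|$ satisfy*
$$\mu_1r_{k+1}\le L_2r_k,\qquad\mu_2r_k\le L_1r_{k+1}\qquad(k<N),\tag{4}$$
$$2\Delta\ge(\mu_1+\mu_2)\sum_{k=0}^Nr_k^2+\sum_{k=0}^{N-1}\left(\frac{[\mu_1r_{k+1}-\mu_2r_k]_+^2}{L_2-\mu_2}+\frac{[\mu_2r_k-\mu_1r_{k+1}]_+^2}{L_1-\mu_1}\right),\tag{5}$$
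*where $[z]_+:=\max\{z,0\}$. Conversely, every positive sequence satisfying (4) is produced by a run on $\mathbb R$ with equality in (5).*

The proofs are in Section 2.2. Constant step lengths in (5) give the coefficients $p_1$ and $p_2$. By the converse, any lower bound on $\Delta$ in terms of positive step lengths that is valid on $\mathbb R$ follows from Theorem 2, and hence holds in every norm. Table 1 locates the results among the regimes of (1).

**Table 1.** Results for plain DCA.

| Curvatures | Regimes in [11] | What is determined exactly |
|---|---|---|
| $\mu_1,\mu_2\ge0$ | $p_1,p_2,p_6$, part of $p_4$ | least decrease for every positive sequence of steps |
| $-\mu_1<\mu_2<0$, $\ \mu_1\le L_2<\infty$ | $p_3$, and $p_4,p_5$ with $L_2\ge\mu_1$ | least decrease on $\mathcal C$; symmetric concave criteria; number of long steps |

**Remark 1.** The condition $L_2\ge\mu_1$ cannot be dropped from Theorem 1. Let $0<a<b<1$ and $f_1(x)=x^2/2$. Let $f_2'(x)=1+bx$ for $x\le0$ and $f_2'(x)=1-ax$ for $x\ge0$. Plain DCA started at $(1+b)/(ab)$ visits $-1/b,\,0,\,1$. For $N=2$ we get $2\Delta-(1-a)\sum q_k=2(a+b)b^{-2}$, whereas (3) would require at least $(a+b)(b^{-2}+b^{-4})$.

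### 2.1 Lemmas to prove the trajectory bounds

Lemmas 1 and 2 use Assumption 1. Dividing $f_1,f_2$ and the shifts by $L+\ell$ leaves the iterates and the statement of Theorem 1 unchanged. We may therefore assume $L+\ell=1$, so that $\gamma_k=a_k+b_k$.

The function $h:=f_1-\frac{\mu_1}2\|\cdot\|^2$ is convex, and $\psi:=f_2-\frac{\mu_2}2\|\cdot\|^2\in\mathcal F_{0,1}$. Put $y^k:=\nabla\psi(x^k)$ and, for $k\ge1$, $u^k:=g_1^k-\mu_1x^k\in\partial h(x^k)$. Then
$$F=h-\psi+\tfrac L2\|\cdot\|^2,\qquad G^k=Lx^k-y^k+u^{k+1}.\tag{6}$$
By convexity and the standard inequality for smooth convex functions [7, Theorem 2.1.5],
$$H_{ij}:=h(x^i)-h(x^j)-\langle u^j,x^i-x^j\rangle\ge0,$$
$$Q_{ij}:=\psi(x^i)-\psi(x^j)-\langle y^j,x^i-x^j\rangle-\tfrac12\|y^i-y^j\|^2\ge0 .$$
Write $\sigma_k^+:=Q_{k+1,k}$, $\sigma_k^-:=Q_{k,k+1}$, $\pi_k^+:=H_{k+1,k}$, $\pi_k^-:=H_{k,k+1}$, and
$$v^k:=(y^k-y^{k+1})/\gamma_k,\qquad s^k:=G^k-v^k,\qquad m^k:=u^k-u^{k+1}.$$

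**Lemma 1.** *Whenever the quantities involved are defined,*
$$G^{k+1}+m^{k+1}=\gamma_kv^k-a_kG^k=b_kv^k-a_ks^k,\tag{7}$$
$$W_k:=2\big(F(x^k)-F(x^{k+1})\big)-\tau_kq_k=\gamma_k^2\|v^k\|^2+2\sigma_k^++2\pi_k^-,\tag{8}$$
$$\gamma_k^2\langle v^k,s^k\rangle=\sigma_k^++\sigma_k^-,\qquad\gamma_k\langle m^k,G^k\rangle=\pi_k^++\pi_k^-,\tag{9}$$
$$\begin{aligned}\gamma_{k-1}\gamma_k\langle v^{k-1},s^k\rangle&\ge-\sigma_{k-1}^+-\sigma_k^+,&\quad\gamma_{k-1}\gamma_k\langle s^{k-1},v^k\rangle&\ge-\sigma_{k-1}^--\sigma_k^-,\\ \gamma_{k+1}\langle m^k,G^{k+1}\rangle&\ge-\pi_k^+-\pi_{k+1}^+,&\gamma_{k-1}\langle m^k,G^{k-1}\rangle&\ge-\pi_{k-1}^--\pi_k^-.\end{aligned}\tag{10}$$

*Proof.* Subtracting (6) at consecutive indices gives (7). The definitions give
$$F(x^k)-F(x^{k+1})=\langle G^k,\Delta x^k\rangle-\tfrac L2\|\Delta x^k\|^2+\tfrac12\|y^k-y^{k+1}\|^2+\sigma_k^++\pi_k^-,$$
which is (8). Adding the definitions of $\sigma_k^\pm$, and those of $\pi_k^\pm$, gives (9). In (10), the left side minus the right side equals $Q_{k+1,k-1}$, $Q_{k-1,k+1}$, $H_{k+2,k}$ and $H_{k-1,k+1}$, respectively. ∎

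The next lemma charges a large value of $q_{n+1}-a_n^2q_n$ to the decrease over all preceding iterations. Its case $n=0$ is the descent lemma for regime $p_3$ in [11].

**Lemma 2 (multi-step descent).** *For $0\le n<N$,*
$$\sum_{k=0}^nW_k\ \ge\ \frac{q_{n+1}-a_n^2q_n}{b_n^2-a_n^2}\ \sum_{k=0}^n\gamma_k^2\prod_{i=k}^{n-1}b_i^{-2}.\tag{11}$$

*Proof. Step 1: multipliers.* Define $\Gamma_0:=0$ and $b_k^2\Gamma_{k+1}:=\Gamma_k+\gamma_k^2$. The last sum in (11) equals $b_n^2\Gamma_{n+1}$.

Put $\delta_j:=\Gamma_j-\Gamma_{j-1}$ and $\chi_k:=(b_k^2-1)/\gamma_k^2=\ell^2+2\ell/\gamma_k$. Then
$$\delta_j=\gamma_{j-1}^2(1-\chi_{j-1}\Gamma_j),\qquad b_j^2\delta_{j+1}=\gamma_j^2(1-\chi_j\Gamma_j).$$
Since $\delta_1>0$, $\gamma_k$ is nondecreasing and $\chi_k$ is nonincreasing, induction gives
$$0<\delta_j\le b_j^2\delta_{j+1}.\tag{12}$$
The numbers
$$\omega_k:=\frac1{\gamma_{k+1}}-\frac{a_k}{\gamma_k}=\frac1{\gamma_k}+\frac1{\gamma_{k+1}}-L$$
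are positive and nonincreasing, and $\gamma_k\omega_k\le1-a_k$.

Whenever an index $j\in\{1,\dots,n\}$ is fixed, we abbreviate
$$a=a_{j-1},\qquad b=b_{j-1},\qquad\gamma=\gamma_{j-1},\qquad\kappa=\gamma/\gamma_j=a+\gamma\omega_{j-1}\in(a,1].$$
Define
$$B_j:=\frac{(b-\kappa)\Gamma_j+(\kappa-a)\Gamma_{j-1}}{b+\kappa},\qquad A_j:=\Gamma_j-B_j,\qquad C_j:=\Gamma_j+B_j.$$
This choice gives
$$K_j:=\frac{C_j}{\gamma_j}-\frac{bA_j}{\gamma}=\omega_{j-1}\Gamma_{j-1}.$$
From $\Gamma_{j-1}\le\Gamma_j$ and $\frac{1-a}2\le\frac{b-a}{b+\kappa}\le\frac{b-a}{b+a}$ we obtain
$$\frac{1-a}2\Gamma_{j-1}\le B_j\le\frac{b-a}{\gamma}\Gamma_j,\qquad\frac{2a}\gamma\Gamma_j\le A_j\le\Gamma_j\le C_j\le\frac{2b}\gamma\Gamma_j.\tag{13}$$
Set $A_j=B_j=C_j=K_j=0$ for $j\in\{0,n+1\}$. Terms containing such a factor, or $\Gamma_0$, are understood to be absent.

*Step 2: combining the inequalities.* By (8) and summation by parts,
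$$\sum_{k=0}^nW_k=b_n^2\Gamma_{n+1}\|v^n\|^2+\sum_{j=1}^n\Gamma_j\big(b_{j-1}^2\|v^{j-1}\|^2-\|v^j\|^2\big)+2\sum_{k=0}^n(\sigma_k^++\pi_k^-).\tag{14}$$
For the first term, (7) and (9) give
$$\begin{aligned}(b_n^2-a_n^2)\|v^n\|^2&=\|G^{n+1}+m^{n+1}\|^2-a_n^2q_n+2a_n\gamma_n\langle v^n,s^n\rangle\\&\ge q_{n+1}-a_n^2q_n+X,\end{aligned}\tag{15}$$
where $X:=2\pi_{n+1}^+/\gamma_{n+1}+\|m^{n+1}\|^2\ge0$.

For the $j$-th term of the middle sum, put $\bar v:=bv^{j-1}$ and $z:=as^{j-1}+s^j$. By (7), $\bar v-v^j=z+m^j$. Hence
$$\|\bar v\|^2-\|v^j\|^2=\langle\bar v+v^j,z+m^j\rangle=2\langle v^j,z\rangle+2\langle\bar v,m^j\rangle+\|z\|^2-\|m^j\|^2 .$$
Weighting the two expressions by $A_j$ and $B_j$ shows that the term is at least
$$A_j\langle\bar v,z\rangle+C_j\langle v^j,z\rangle+C_j\langle\bar v,m^j\rangle+A_j\langle v^j,m^j\rangle-B_j\|m^j\|^2 .$$
We bound these inner products by (9) and (10). In the last two we first substitute $\gamma_kv^k=a_kG^k+G^{k+1}+m^{k+1}$. The result is
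$$\begin{aligned}
\langle\bar v,z\rangle&\ge\frac b\gamma\Big[\frac a\gamma\sigma_{j-1}^--\omega_{j-1}\sigma_{j-1}^+-\frac{\sigma_j^+}{\gamma_j}\Big],\\
\langle v^j,z\rangle&\ge\frac1{\gamma_j}\Big[\frac{\sigma_j^+}{\gamma_j}+\omega_{j-1}\sigma_j^--\frac a\gamma\sigma_{j-1}^-\Big],\\
\langle\bar v,m^j\rangle&\ge\frac b\gamma\Big[\frac{\pi_j^+}{\gamma_j}+\omega_{j-1}\pi_j^--\frac a\gamma\pi_{j-1}^-+\|m^j\|^2\Big],\\
\langle v^j,m^j\rangle&\ge\frac1{\gamma_j}\Big[\frac{a_j}{\gamma_j}\pi_j^--\omega_j\pi_j^+-\frac{\pi_{j+1}^+}{\gamma_{j+1}}-\frac{\|m^j\|^2+\|m^{j+1}\|^2}2\Big].
\end{aligned}$$
Insert these bounds and (15) into (14). Then $\sum W_k$ is at least the right side of (11) plus the following combination of nonnegative quantities.

| | Quantity | Range | Coefficient |
|---|---|---|---|
| (i) | $X$ | | $\frac{b_n^2\Gamma_{n+1}}{b_n^2-a_n^2}-\frac{A_n}{2\gamma_n}$ |
| (ii) | $\sigma_j^-/\gamma_j$ | $0\le j\le n$ | $\omega_{j-1}C_j-a_jK_{j+1}$ |
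| (iii) | $\sigma_j^+/\gamma_j$ | $0\le j\le n$ | $2\gamma_j+K_j-b_j\omega_jA_{j+1}$ |
| (iv) | $\pi_j^-$ | $0\le j\le n$ | $2+\frac b\gamma\omega_{j-1}C_j+\frac{a_j}{\gamma_j^2}(A_j-b_jC_{j+1})$ |
| (v) | $\pi_j^+/(\gamma\gamma_j)$ | $1\le j\le n$ | $bC_j-\gamma\omega_jA_j-A_{j-1}$ |
| (vi) | $\lVert m^j\rVert^2/(2\gamma)$ | $1\le j\le n$ | $2bC_j-2\gamma B_j-\kappa A_j-A_{j-1}$ |

*Step 3: all coefficients are nonnegative.*

(i) This follows from $\gamma_n\ge1$ and $A_n\le\Gamma_{n+1}$.

(ii) We have $a_jK_{j+1}\le\omega_j\Gamma_j\le\omega_{j-1}C_j$.

(iii) We have $b_j\omega_jA_{j+1}\le\omega_j(\Gamma_j+\gamma_j^2)$, which is at most $\gamma_0$ for $j=0$. For $j\ge1$, use $\Gamma_j\le\Gamma_{j-1}+\gamma_j^2$ to bound it by $K_j+2\omega_j\gamma_j^2\le K_j+2\gamma_j$.

(iv) By (13),
$$A_j-b_jC_{j+1}\ge\frac{2a}\gamma\Gamma_j-\frac2{\gamma_j}(\Gamma_j+\gamma_j^2)=-2\omega_{j-1}\Gamma_j-2\gamma_j .$$
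As $2a_j\le\gamma_j$, the third term of (iv) is at least $-\omega_{j-1}\Gamma_j/\gamma_j-1$. The second term is at least $\omega_{j-1}\Gamma_j/\gamma_j$.

(v) Put $e:=1-a\in(0,1)$. Since $\gamma\omega_j\le e$, it suffices to show that $T_j:=bC_j-eA_j-A_{j-1}\ge0$. This is clear for $j=1$. For $j\ge2$, (13) and $a_{j-2}\le a$ give $B_j\ge\frac e2\Gamma_{j-1}$ and $B_{j-1}\ge\frac e2\Gamma_{j-2}$. Therefore
$$\begin{aligned}T_j&=(b-e)\Gamma_j+(b+e)B_j+B_{j-1}-\Gamma_{j-1}\\&\ge(b-e)\delta_j+\Big(b-1+\frac{e^2}2\Big)\Gamma_{j-1}-\frac e2\delta_{j-1}\\&\ge\delta_{j-1}\Big[\frac{b-e}{b^2}+b-1-\frac{e(1-e)}2\Big]\ \ge\ \delta_{j-1}(1-e)\Big(1-\frac e2\Big)\ \ge\ 0 .\end{aligned}$$
The last line uses (12), $\Gamma_{j-1}\ge\delta_{j-1}$ and $b+1/b\ge2$.

(vi) Since $\kappa\le1$ and $C_j=A_j+2B_j$, the coefficient is at least $T_j+(b-a)\Gamma_j-\gamma B_j$. This is nonnegative by (13). ∎

For convex splittings we adapt the usual test-point proof of cocoercivity [7].

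**Lemma 3.** *Let $f\in\mathcal F_{\mu,L}$ in the sense of Assumption 2, with $0\le\mu<L\le\infty$. For $g_x\in\partial f(x)$ and $g_y\in\partial f(y)$, put $r=\|y-x\|$ and $s=\|g_y-g_x\|_*$, where $\|\cdot\|_*$ is the dual norm. Then*
$$\mu r\le s\le Lr,\qquad2D_f(y,x)\ge\mu r^2+\frac{(s-\mu r)^2}{L-\mu}.$$

*Proof.* We have $\mu r^2\le D_f(y,x)+D_f(x,y)\le sr$, so $s\ge\mu r$. Nothing more is needed if $L=\infty$.

Otherwise take a unit vector $u$ with $\langle g_y-g_x,u\rangle=s$. Bound $f(y-tu)$ from below by the inequality at $x$, and from above by the inequality at $y$. Since $\|y-tu-x\|\ge|r-t|$ for $t\ge0$, we get
$$2D_f(y,x)\ge2ts-Lt^2+\mu(r-t)^2 .$$
Choose $t=(s-\mu r)/(L-\mu)$. Comparing the result with $2D_f(y,x)\le Lr^2$ also gives $s\le Lr$. ∎

### 2.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1. Inequalities.* By (7), (9) and $0<a_k<b_k$,
$$q_{k+1}\le\|b_kv^k-a_ks^k\|^2\le b_k^2\big(\|v^k\|^2+\|s^k\|^2\big)\le b_k^2q_k,$$
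so $q$ is admissible.

Cut $\{0,\dots,N-1\}$ after each index $n$ with $Z_n>Z_{n+1}/b_n^2$. On a block $\{i,\dots,n\}$ that ends at a cut,
$$Z_k=\frac{q_{n+1}-a_n^2q_n}{b_n^2-a_n^2}\prod_{j=k}^{n-1}b_j^{-2}.$$
Lemma 2, applied to the run started at $x^i$, gives $\sum_{k=i}^nW_k\ge\sum_{k=i}^n\gamma_k^2Z_k$. At the remaining indices, $Z_k=0\le W_k$. Since $\bar\tau_k-\tau_k=\gamma_k^2$, summing gives
$$2\big(F(x^0)-F(x^N)\big)\ge\Phi(q)-\tau_Nq_N .$$
The first inequality in (3) now follows from $W_N\ge0$.

For the second, let $t=1/(\gamma_NL)\in(0,1)$ and $x=x^N-t\Delta x^N$. Convexity gives $h(x)-h(x^N)\le-t\langle u^{N+1},\Delta x^N\rangle$ and $\psi(x^N)-\psi(x)\le t\langle y^N,\Delta x^N\rangle$. By (6),
$$F(x)-F(x^N)\le-t\gamma_Nq_N+\tfrac L2t^2\gamma_N^2q_N=-\frac{q_N}{2L}.$$
It remains to note that $1/L-\tau_N=a_N^2/L$.

*The cone.* A profile $q$ lies in $\mathcal C$ if and only if there are $Y_0,\dots,Y_N\ge0$ with
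$$Y_0\le q_0,\qquad Y_N=0,\qquad Y_{k+1}\le b_k^2Y_k,\qquad q_{k+1}=b_k^2Y_k+a_k^2(q_k-Y_k).\tag{16}$$
Indeed, given $q=\sum t_jq^{(j)}$, take $Y_k=\sum_{j>k}t_jq_k^{(j)}$. Given $Y$, take $t_0=q_0-Y_0$ and $t_jq_j^{(j)}=b_{j-1}^2Y_{j-1}-Y_j$. Comparing (16) with (2) shows that $Z=Y$, and hence $\Phi(q)=\sum t_jc_j$.

*Equality.* On $\mathbb R$ let $f_1(x)=\mu_1x^2/2$. Then Algorithm 1 reads $x^{k+1}=x^k-\gamma_kF'(x^k)$. Fix $j$ and put $\xi:=\sum_{k<j}\gamma_k(q_k^{(j)})^{1/2}$. Let $F$ be $C^1$, with
$$F'(0)=-1,\qquad F''=-\ell\ \text{ on }(0,\xi),\qquad F''=L\ \text{ outside }[0,\xi].$$
Then $f_2:=f_1-F\in\mathcal F_{\mu_2,L_2}$.

Start at $x^0=0$. For $k<j$ we have $F'(x^{k+1})=b_kF'(x^k)$, and $x^j=\xi$. For $k\ge j$ we have $F'(x^{k+1})=-a_kF'(x^k)$, and the iterates stay in $[\xi,\infty)$ because $a_k<1$. So the profile is $q^{(j)}$.

As $F$ is quadratic between consecutive iterates, the trapezoid rule gives $2\Delta=c_j$. As $F'<0$ on $(-\infty,\xi]$, we also have $F(x^N)-F_{lo}=q_N^{(j)}/(2L)$.

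Replacing $F$ by $t_jF(\cdot/\sqrt{t_j})$ multiplies the profile and both gaps by $t_j$. The separable sum of these problems over all $j$ with $t_j>0$ is the required instance. ∎

*Proof of Theorem 2.* Since $g_1^{k+1}=g_2^k$,
$$F(x^k)-F(x^{k+1})=D_{f_1}(x^k,x^{k+1})+D_{f_2}(x^{k+1},x^k).$$
For $k<N$ put $s_k:=\|g_2^k-g_2^{k+1}\|_*=\|g_1^{k+1}-g_1^{k+2}\|_*$. Lemma 3 gives $s_k\in[\mu_2r_k,L_2r_k]\cap[\mu_1r_{k+1},L_1r_{k+1}]$, which proves (4). It also gives
$$2D_{f_2}(x^{k+1},x^k)+2D_{f_1}(x^{k+1},x^{k+2})\ge\mu_2r_k^2+\mu_1r_{k+1}^2+\frac{(s_k-\mu_2r_k)^2}{L_2-\mu_2}+\frac{(s_k-\mu_1r_{k+1})^2}{L_1-\mu_1}.$$
On the allowed interval, the right side is least at $s_k=\max\{\mu_2r_k,\mu_1r_{k+1}\}$. Sum over $k$, and add $2D_{f_1}(x^0,x^1)\ge\mu_1r_0^2$ and $2D_{f_2}(x^{N+1},x^N)\ge\mu_2r_N^2$. This proves (5).

Conversely, take this least $s_k$, and define real numbers by $x^0=g^0=0$, $x^{k+1}=x^k+r_k$ and $g^{k+1}=g^k+s_k$. For $k<N$:

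- let the graph of $\partial f_2$ join $(x^k,g^k)$ to $(x^{k+1},g^{k+1})$, first with slope $\mu_2$ and then with slope $L_2$;
- let the graph of $\partial f_1$ join $(x^{k+1},g^k)$ to $(x^{k+2},g^{k+1})$, first with slope $L_1$ and then with slope $\mu_1$.

This is possible by (4), an infinite slope meaning a vertical segment. Extend the graph of $\partial f_i$ on both sides with slope $\mu_i$. Then $g^k\in\partial f_2(x^k)\cap\partial f_1(x^{k+1})$, so $(x^k)$ is a DCA run. Integrating the graphs gives equality in every bound used for (5). ∎

## 3 Tight convergence rates for general criteria

Assumption 1 holds throughout this section. For $D>0$, let $\mathcal S_D$ be the simplex with vertices $2Dq^{(j)}/c_j$, $j=0,\dots,N$.

**Theorem 3.** *Let $\Psi$ be a criterion of one of the following kinds:*

*(a) $\Psi(q)=\langle w,q\rangle$ with $0\le w_0\le\dots\le w_N$;*

*(b) for plain DCA, a continuous, concave, nondecreasing and permutation-invariant function of $(q_{i_0},\dots,q_N)$, for some $0\le i_0\le N$.*

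*Then the maximum of $\Psi(q)$ over all dimensions and all runs with $\Delta\le D$ equals $\max_{\mathcal S_D}\Psi$. In case (a) this value is $2D\max_j\langle w,q^{(j)}\rangle/c_j$, and it is attained in dimension one.*

Case (a) includes the last iterate and all tail averages. Case (b) includes the minimum, the sum of any given number of smallest $q_k$, and the path length $\sum_k\|\Delta x^k\|$. It also includes every power mean of the step lengths with exponent at most $2$. None of these worst cases depends on $L_1$.

**Notation.** For plain DCA put $\eta:=L_2/\mu_1\ge1$, $\rho:=\mu_2/\mu_1\in(-1,0)$ and, following [9], $E_k(z):=\sum_{i=1}^{2k}z^{-i}$. Let
$$\theta:=\frac{1-\rho^2}{\eta^2-\rho^2}\in(0,1],\qquad p:=\frac{(1+\eta)(1+\rho)}{\eta+\rho}.$$
Given $n\ge0$, let $\nu$ be the largest index in $\{0,\dots,n\}$ with $E_\nu(\rho)\le E_\nu(\eta)$, and set
$$R_n:=\begin{cases}E_n(\rho),&\nu=n,\\ \theta E_\nu(\eta)+(1-\theta)E_\nu(\rho)+p\,(n-\nu),&\nu<n.\end{cases}$$

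**Theorem 4.** *For plain DCA and any set $\mathcal K\subseteq\{0,\dots,N\}$ of $n+1$ indices,*
$$\frac{\mu_1}2\min_{k\in\mathcal K}\|\Delta x^k\|^2\le\min\left\{\frac{F(x^0)-F(x^{N+1})}{1+\rho+R_n},\ \frac{F(x^0)-F_{lo}}{(1-\rho)^{-1}+R_n}\right\}.\tag{17}$$
*For each $n$, both bounds are attained with $N=n$.*

Inequality (1) bounds the waiting time for the first step shorter than $\varepsilon$. Theorem 4 counts all steps of length at least $\varepsilon$ in an infinite run. Over problems with $F(x^0)-F_{lo}\le D$, their maximal number is exactly the least $n$ for which $(1-\rho)^{-1}+R_n>2D/(\mu_1\varepsilon^2)$.

In regime $p_5$ the leading constant also improves. For example, $\eta=1.1$ and $\rho=-0.9$ give $p=1.05$, whereas $p_5/\mu_1\approx0.12$.

### 3.1 Lemmas on weighted sums

**Lemma 4.** *Let $\alpha_k\ge\beta_k\ge0$ for $k\le N$, with $\alpha_0=\beta_0=0$. Suppose that $w_N\le\beta_N+\tau_N$ and, for $k<N$,*
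$$w_k\le\alpha_k+\bar\tau_k-b_k^2\alpha_{k+1},\qquad w_k\le\beta_k+\tau_k-a_k^2\beta_{k+1}.\tag{18}$$
*Then $\langle w,q\rangle\le\Phi(q)$ for every admissible $q$.*

*Proof.* Put $U_k:=(\alpha_k-\beta_k)Z_k+\beta_kq_k$. By (2), $Z_{k+1}\le b_k^2Z_k$ and $q_{k+1}\le b_k^2Z_k+a_k^2(q_k-Z_k)$. Using these, then (18) and $0\le Z_k\le q_k$, we get
$$U_{k+1}\le b_k^2\alpha_{k+1}Z_k+a_k^2\beta_{k+1}(q_k-Z_k)\le U_k+\bar\tau_kZ_k+\tau_k(q_k-Z_k)-w_kq_k .$$
Sum over $k<N$, and use $U_0=0$ and $w_Nq_N\le U_N+\tau_Nq_N$. ∎

**Lemma 5.** *Suppose that $\langle w,q^{(j)}\rangle\le c_j$ for all $j$. Suppose also that, for some $k_0\in\{0,\dots,N+1\}$, we have $w_k\le\tau_k$ for $k<k_0$ and $w_k\ge\tau_k$ for $k\ge k_0$. Then $\langle w,q\rangle\le\Phi(q)$ for every admissible $q$.*

*Proof.* For $j\le k$ define $\beta_k^{(j)}$ by
$$\beta_k^{(j)}q_k^{(j)}=\sum_{i<j}(\bar\tau_i-w_i)q_i^{(j)}+\sum_{j\le i<k}(\tau_i-w_i)q_i^{(j)}=c_j-\langle w,q^{(j)}\rangle+\sum_{i\ge k}(w_i-\tau_i)q_i^{(j)} .$$
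The first expression is nonnegative if $k\le k_0$, and the second if $k\ge k_0$. Moreover,
$$b_k^2\beta_{k+1}^{(k+1)}=\beta_k^{(k)}+\bar\tau_k-w_k,\qquad a_k^2\beta_{k+1}^{(j)}=\beta_k^{(j)}+\tau_k-w_k\quad(j\le k),\qquad\beta_N^{(j)}\ge w_N-\tau_N .$$
So Lemma 4 applies with $\alpha_k=\beta_k^{(k)}$ and $\beta_k=\min_{j\le k}\beta_k^{(j)}$. ∎

### 3.2 Proofs of Theorems 3 and 4

For plain DCA we normalize $\mu_1=1$. Then $a_k=-\rho$, $b_k=\eta$, $\tau_k=1+\rho$, $\bar\tau_k=1+\eta$ and $q_k=\|\Delta x^k\|^2$.

*Proof of Theorem 3.* By Theorem 1, every point of $\mathcal S_D$ is attained with $\Delta=D$. Only the upper bound remains.

(a) If $w\ne0$, scale it so that $\max_j\langle w,q^{(j)}\rangle/c_j=1$. The sequence $\tau_k=\gamma_k(2-\gamma_kL)$ is nonincreasing, so Lemma 5 applies. With Theorem 1 it gives $\langle w,q\rangle\le2D$.

(b) We may assume $\eta>1$. Indeed, a run with $\eta=1$ belongs to every class with $\eta>1$, and $\max_{\mathcal S_D}\Psi$ is continuous in $\eta$.

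Let $q^*=\sum t_jq^{(j)}$ maximize $\Psi$ on $\mathcal S_D$. Its entries are positive, so $\Psi$ has a supergradient $w$ at $q^*$ such that $q^*$ maximizes $\langle w,\cdot\rangle$ on $\mathcal S_D$. We have $w\ge0$, and $w_k=0$ for $k<i_0$. Applying the supergradient inequality to $q^*$ with two entries exchanged gives
$$(w_i-w_k)(q_k^*-q_i^*)\ge0\qquad(i,k\ge i_0).\tag{19}$$

It suffices to prove $\langle w,q\rangle\le\langle w,q^*\rangle$ for every run with $\Delta\le D$. Assume $w\neq0$ and scale it so that $\langle w,q^*\rangle=2D$. Then $e_j:=c_j-\langle w,q^{(j)}\rangle\ge0$, with equality if $t_j>0$. By Lemma 5 and Theorem 1, we need only exclude a pair $i<k$ with $w_i>1+\rho>w_k$.

We first claim that
$$j\ge1\ \text{ and }\ t_j>0\quad\Longrightarrow\quad w_j>1+\rho.\tag{20}$$
Put $V_j:=\sum_{k\ge j}(w_k-1-\rho)\rho^{2(k-j)}$, with $V_{N+1}=0$. Then $e_j=\sum_{k<j}(1+\eta-w_k)\eta^{2k}-\eta^{2j}V_j$, so
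$$e_j-e_{j-1}=\eta^{2j-2}(\eta-\rho)\big(1-(\eta+\rho)V_j\big)\qquad(1\le j\le N).$$
If $e_j=0$, it follows that $V_j\ge1/(\eta+\rho)\ge V_{j+1}$. Hence $w_j-1-\rho=V_j-\rho^2V_{j+1}>0$, which proves (20).

Now suppose that a pair $i<k$ as above exists. Then $i\ge i_0$, and $q_k^*\ge q_i^*$ by (19). Let $j$ be an index maximizing $q^*$ over $\{i,\dots,N\}$, with $j=k$ if possible. Then $j>i$. Also $w_j\le w_k$, either trivially or by (19). So $t_j=0$ by (20).

If $j=N$, this gives $q_N^*=\rho^2q_{N-1}^*$, contradicting maximality. If $j<N$, every model profile other than $q^{(j)}$ satisfies
$$q_{j+1}+\eta^2\rho^2q_{j-1}=(\eta^2+\rho^2)q_j,$$
and hence so does $q^*$. Maximality then forces $(1-\eta^2)(1-\rho^2)\ge0$, which is false. ∎

*Proof of Theorem 4.* Put $\underline q:=\min_{k\in\mathcal K}q_k$. Since $F$ is nonincreasing along the run, we may assume $N=\max\mathcal K$. Then $q_N\ge\underline q$. Because $1+\rho+\frac{\rho^2}{1-\rho}=\frac1{1-\rho}$, Theorem 1 reduces both bounds to
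$$\Phi(q)\ge(1+\rho+R_n)\,\underline q\qquad\text{for admissible }q.\tag{21}$$

*Removing short steps.* Deleting $q_0$ preserves admissibility and does not increase $\Phi$. We show that the same holds for deleting an entry $q_i\le q_{i-1}$ with $0<i<N$. Admissibility is clear.

The sequence $Z$ is the least nonnegative sequence satisfying the two lower bounds in (2). Let $k_1\le i-1$ be the smallest index with $Z_{k_1}\le\dots\le Z_{i-1}$, and delete $Z_{k_1}$ from $Z$. The result satisfies both lower bounds for the shortened profile:

- The entries in positions up to $i-2$ have not decreased.
- Position $i-1$ now holds $Z_i\ge(q_{i+1}-\rho^2q_{i-1})/(\eta^2-\rho^2)$, and later entries shift together with $q$.
- If $k_1>0$, the only new adjacent pair satisfies $Z_{k_1-1}>Z_{k_1}\ge Z_{k_1+1}/\eta^2$.

So $\Phi=(1+\rho)\sum q_k+(\eta-\rho)\sum Z_k$ does not increase.

Repeatedly delete the first entry smaller than $\underline q$. Then delete leading entries until $n+1$ remain. This reduces (21) to the case $N=n$, with all entries at least $\underline q$.

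*Weights.* We have $E_k(z)=(1+z)\sum_{i=1}^kz^{-2i}$ and $z^2E_{k+1}(z)=E_k(z)+1+z$. The ratio $E_k(\eta)/E_k(\rho)$ is decreasing for $k\ge1$, so $E_k(\rho)\le E_k(\eta)$ for all $k\le\nu$. In Lemma 4 take $\alpha_k=E_k(\eta)$ and $\beta_k=E_k(\rho)$ for $k\le\nu$, and
$$\alpha_k=\beta_k=\frac1{\eta+\rho}+\frac{\alpha_{k-1}-\beta_{k-1}}{\eta^2-\rho^2}\qquad(k>\nu).$$
The two bounds in (18) then coincide. Let $w_k$ be their common value, and let $w_n=\beta_n+1+\rho$. These weights are nonnegative:

- $w_k=0$ for $k<\nu$;
- if $\nu<n$, then $(\rho^{-2}-\eta^{-2})w_\nu=E_{\nu+1}(\rho)-E_{\nu+1}(\eta)>0$;
- $w_k>0$ for $\nu<k<n$, because $\beta_{k+1}\le\beta_k$.

Put $S_k:=\theta\alpha_k+(1-\theta)\beta_k$. Note that $\theta\eta^2+(1-\theta)\rho^2=1$ and $\theta(1+\eta)+(1-\theta)(1+\rho)=p$. Averaging the two bounds in (18) therefore gives $w_k=S_k+p-S_{k+1}$ for $\nu\le k<n$. Thus $\sum w_k=1+\rho+R_n$, also when $\nu=n$, and Lemma 4 proves (21).

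*Tightness.* If $\nu=n$, take $q=\rho^{-2n}q^{(0)}$. Otherwise take
$$q_k=\theta\eta^{2(k-\nu)}+(1-\theta)\rho^{2(k-\nu)},\qquad Y_k=\theta\eta^{2(k-\nu)}\qquad(k\le\nu).$$
Put $q_k=1$ for $k>\nu$, $Y_k=\theta$ for $\nu<k<n$, and $Y_n=0$. Then (16) holds, so $q\in\mathcal C$. The displayed expression for $q_k$ is convex in $k$ and equals $1$ at $\nu$ and $\nu+1$, so $q_k\ge1$ throughout.

In both cases $\min_kq_k=q_n=1$ and $\Phi(q)=1+\rho+R_n$. Theorem 1 supplies a run attaining both bounds. ∎

**Remark 2.** For $1\le k\le\nu$, the recursion for $E_k$ gives
$$S_k-S_{k-1}=p\Big[1+\frac{(1-\eta)(1-\rho)}{\eta-\rho}\big(E_k(\eta)-E_k(\rho)\big)\Big].$$
So $S_\nu+p(n-\nu)$ is the quantity $P_n(\eta,\rho)$ of [11, Conjecture 1]. If $\nu=n$, then $P_n\ge E_n(\rho)$. If $\nu<n$, then (21) applied to $q^{(0)}$ gives $P_n\le E_n(\rho)$. Hence $R_n=\min\{P_n,E_n(\rho)\}$: the constant conjectured for the first $n+1$ steps is valid for any $n+1$ steps.

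## 4 Deriving rates for proximal gradient descent

Let $F=\varphi+h$, where $\varphi\in\mathcal F_{-\ell,L}$ with $0\le\ell<\infty$ and $0<L<\infty$, and $h$ is proper, closed and convex. Take $f_1=h$, $f_2=-\varphi$ and $\lambda_k=-1/\gamma_k$. As in [6,10], Algorithm 1 becomes
$$x^{k+1}=\operatorname{prox}_{\gamma_kh}\big(x^k-\gamma_k\nabla\varphi(x^k)\big),$$
and $G^k$ is the usual gradient mapping. Assumption 1 reads
$$1/L<\gamma_0\le\dots\le\gamma_N<2/L .$$
All instances built in the proof of Theorem 1 have $h=0$. Therefore PGD and GD have the same worst case for every criterion in Theorems 3 and 4. A constant stepsize $\gamma$ corresponds to plain DCA, after adding $\|\cdot\|^2/(2\gamma)$ to both functions.

### Curvature shifting and stepsize schedules

**Corollary 1.** *Under Assumption 1 the following bounds hold and are attained. The same is true with $\Delta$ replaced by $F(x^0)-F_{lo}$ and $\tau_N$ by $1/L$.*

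*(a) Put $\alpha_0=\beta_0=0$, $\alpha_{k+1}=(\alpha_k+\bar\tau_k)/b_k^2$ and $\beta_{k+1}=\min\{\alpha_{k+1},(\beta_k+\tau_k)/a_k^2\}$. Then*
$$\tfrac12\|G^N\|^2\le\frac{\Delta}{\tau_N+\beta_N}.$$
*If $\ell=0$, this is also the exact rate for the best iterate.*

*(b) Put $\zeta_0=0$ and $\zeta_{k+1}=\gamma_k/(b_k-a_k)$. If $\zeta_k+\tau_k\ge a_k^2\zeta_{k+1}$ for all $k<N$, then*
$$\tfrac12\min_{0\le k\le N}\|G^k\|^2\le\frac{\Delta}{\tau_N+\sum_{k<N}\gamma_k\frac{(1-a_k)(1+b_k)}{b_k-a_k}} .$$

*Proof.* (a) Apply Lemma 4 with $w=(0,\dots,0,\tau_N+\beta_N)$, and then Theorem 1. The recursion gives $\tau_N+\beta_N=\min_jc_j/q_N^{(j)}$, so a model profile attains the bound. If $\ell=0$, admissible profiles are nonincreasing.

(b) Apply Lemma 4 with $\alpha_k=\beta_k=\zeta_k$. The two bounds in (18) coincide. The largest allowed weights are nonnegative and sum to the stated denominator. The numbers $Y_k=(1-a_k^2)/(b_k^2-a_k^2)\le1$ are nonincreasing. With $Y_N=0$, they show by (16) that $(1,\dots,1)\in\mathcal C$. The value of $\Phi$ at this profile is the same denominator.

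For the versions with $F_{lo}$, use the second inequality in (3). ∎

Equality in the condition of (b) is the recursion behind the dynamic GD stepsizes of [9]. Their guarantee therefore holds, and is tight, for PGD and for DCA with the corresponding shifts. This transfer was anticipated in [11]. Part (a) needs no condition beyond Assumption 1.

## 5 Conclusion

The decrease achieved by DCA controls its whole sequence of steps through an explicit inequality. For convex splittings, the inequality is exact for every feasible sequence of positive steps and holds in every norm. For weakly convex splittings with $\mu_1\le L_2<\infty$, it reduces a large class of worst-case problems to $N+1$ one-dimensional instances, and it survives nondecreasing curvature shifts. Three cases remain open: a sharp trajectory bound when $\mu_2<0$ and $L_2<\mu_1$, the least decrease for profiles outside $\mathcal C$, and nonmonotone schedules.
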